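# The Maximum Margin Algorithm on a Sliding Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Long showed that the algorithm that retrains the maximum-margin classifier on all earlier examples makes at most $B$ mistakes, where $B$ is the squared ratio of the radius of the data to its margin. We ask what remains of this guarantee when only the last $k$ examples are used. We prove that the algorithm then makes $O(B^{3/2}e^{\pi B/2})$ mistakes in any $k$ consecutive trials, and that the constant $\pi/2$ cannot be improved. It therefore needs a window of length $e^{(\pi/2+o(1))B}$ to be right on nine trials out of ten. We show that every batch algorithm that ignores the order of its examples needs a window of length $e^{\Omega(\sqrt B)}$, and that an average of soft-margin hypotheses needs only $e^{O(\sqrt B\log B)}$. Algorithms that use the order need a window of length $\Theta(B)$.

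**Keywords:** Online Learning, Mistake Bounds, Sliding Windows, Support Vector Machines.

## 1. Introduction

The perceptron algorithm and the maximum-margin classifier share a worst-case guarantee. Suppose that all instances have length at most $R$, and that some weight vector $u$ satisfies $y_t(u\cdot x_t)\ge1$ for every example $(x_t,y_t)$. Then the perceptron algorithm makes at most $B=R^2\|u\|^2$ mistakes [14]. Li and Long [13] proved the same bound for the algorithm that always predicts with the maximum-margin hypothesis for the examples seen so far. They derived it from an analysis of ROMMA, which replaces all of these examples with a single linear constraint. So almost everything about the past can be forgotten at no cost in the bound.

A more common way to forget is to keep a *sliding window*: a batch algorithm is applied to the $k$ most recent examples, and older ones are discarded. This limits storage and lets the learner follow a changing target [11]. If the target is fixed and the examples are independent and identically distributed, the maximum-margin algorithm used in this way errs with probability $O(B/k)$ [16]. In view of ROMMA, one might expect a similar mistake rate on every separable sequence.

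In this paper, we show that the worst-case rate is exponentially larger, and we determine the exponent. We then ask how much of the loss is due to the maximum-margin principle and how much to the window itself. Table I gives the answers.

*Table I.* Shortest window that guarantees a mistake rate of at most $1/10$, as $B\to\infty$

| Algorithm | Window length |
|---|---|
| Maximum margin | $e^{(\pi/2+o(1))B}$ |
| Best algorithm that ignores the order | between $e^{\Omega(\sqrt B)}$ and $e^{O(\sqrt B\log B)}$ |
| Best algorithm that uses the order | $\Theta(B)$ |

The first two rows are our main results. The third follows easily from known ideas and is included for comparison. It is not obvious that any finite window suffices in the first two rows. The usual measure of progress, the squared length of the weight vector, can fall whenever an example expires. Moreover, in prediction with expert advice, no stationary algorithm that ignores the order of its window has vanishing regret per round [15].

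Section 2 defines the algorithms and proves both bounds for the maximum-margin algorithm. Section 3 treats other window algorithms. Earlier work is discussed in Section 4, and open questions in Section 5.

## 2. Mistake bounds for the maximum-margin algorithm

### 2.1. The window algorithms

On trial $t$, the learner receives an instance $x_t$, predicts its label, and is then told the label $y_t\in\{-1,1\}$. The instances lie in a Euclidean space of any dimension. We write $z_t=y_tx_t$. As in [13], thresholds are fixed at 0, and a weight vector $w$ makes a mistake when $w\cdot z_t\le0$.

We choose units so that $R=1$. Throughout, $B\ge1$ and $U=\sqrt B$. A sequence is *$B$-separable* if $\|z_t\|\le1$ for all $t$, and some $u$ with $\|u\|\le U$ has $u\cdot z_t\ge1$ for all $t$.

The *window* on trial $t$ holds the examples from trials $\max(1,t-k),\dots,t-1$. A *window algorithm* predicts, possibly at random, using only $k$, $B$, $t$, $x_t$ and the window. It is *unordered* if permuting the window never changes the distribution of its prediction. Its *mistake rate* is $\limsup_T m_T/T$, where $m_T$ is the supremum of its expected number of mistakes over $B$-separable sequences of length $T$.

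We will analyze two unordered algorithms.

**The windowed maximum margin algorithm.** This algorithm predicts with the shortest vector $w_t$ that satisfies $w_t\cdot z_s\ge1$ for all $s$ in the window.

**The averaged soft margin algorithm.** Let $J=\lceil2U\rceil$, $r=k^{1/(J+1)}$ and $C_j=4B/r^{j+1}$. For $0\le j\le J$, let $w_t^j$ minimize
$$\tfrac12\|w\|^2+C_jH_t(w),\qquad\text{where}\quad H_t(w)=\sum_{s\text{ in the window}}\max(0,\,1-w\cdot z_s).$$
The algorithm predicts with the average of $w_t^0,\dots,w_t^{J-1}$.

### 2.2. Cyclic sequences

In both of our upper bounds, we list the $M$ mistakes made during $k$ consecutive trials and treat the list as a cycle. For sequences $f,f'$ of vectors indexed by $1,\dots,M$ modulo $M$, define
$$\langle f,f'\rangle=\frac1M\sum_{i=1}^M f_i\cdot f_i',\qquad |f|^2=\langle f,f\rangle,\qquad (Sf)_i=f_{i+1}.$$
By Parseval's identity, each $f$ has a *spectral measure* $\mu$ on the $M$th roots of unity, of total mass $|f|^2$, such that
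$$|\phi(S)f|^2=\int|\phi|^2\,d\mu$$
for every series $\phi(\zeta)=\sum_{n\in\mathbf Z}\phi_n\zeta^n$ with real, absolutely summable coefficients.

For real $N\ge1$, we will average using
$$P_N(\zeta)=\frac{\zeta}{1+(N-1)(1-\zeta)}=\sum_{n\ge1}\frac1N\Big(1-\frac1N\Big)^{n-1}\zeta^n .$$
The coefficients form a probability distribution with mean $N$, and none exceeds $1/N$.

### 2.3. An upper bound

Our first lemma takes the place of a measure of progress. It uses the fact that, during $k$ consecutive trials, old examples only leave the window and new ones only enter it.

LEMMA 1. *Consider $k$ consecutive trials of the windowed maximum margin algorithm on a $B$-separable sequence. Then $\|w_t\|\le U$, and there are vectors $\xi_t$ with $\|\xi_t\|\le B$ such that, for any two of these trials $s<t$,*
$$\|w_t-w_s\|^2\le(\xi_s+\xi_t)\cdot(w_t-w_s).\tag{1}$$
*If trial $s$ is a mistake, then also*
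$$z_s\cdot(w_t-w_s)\ge1.\tag{2}$$

**Proof:** Since $u$ satisfies every constraint, $\|w_t\|\le U$. By the KKT conditions, $w_t=\sum_i\alpha_iz_i$, where the sum is over the window, $\alpha_i\ge0$, and $w_t\cdot z_i=1$ whenever $\alpha_i>0$. Hence $\sum_i\alpha_i=\|w_t\|^2\le B$.

Write $w_t=p_t+q_t$, where $p_t$ collects the terms for examples that precede the $k$ trials. Set $\xi_t=q_t-p_t$, so that $\|\xi_t\|\le B$.

Every example contributing to $q_s$ is tight for $w_s$ and is still in the window on trial $t$. Thus $q_s\cdot(w_t-w_s)\ge0$. Every example contributing to $p_t$ is tight for $w_t$ and was already in the window on trial $s$. Thus $p_t\cdot(w_t-w_s)\le0$. Since $\xi_s+\xi_t=(w_t-w_s)+2q_s-2p_t$, we obtain (1).

Finally, (2) holds because $w_s\cdot z_s\le0$ and $w_t\cdot z_s\ge1$. □

We will sum (1) over pairs of mistakes, giving weight $h_n$ to pairs that are $n$ places apart in the list. The next lemma supplies the weights. For $|\zeta|=1$, put
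$$g(\zeta)=\Big(1-\frac1{2B}\Big)\big(1-P_B(\zeta)\big).$$
For $\zeta\ne1$ we have $1/(1-P_B(\zeta))=1-1/B+1/(B(1-\zeta))$, which has real part $1-1/(2B)$. So $\operatorname{Re}(1/g)=1$. It follows that $\operatorname{Re}g=|g|^2$ and $|g|\le1$ on the whole circle.

LEMMA 2. *Choose $K>0$, and define $\Lambda>0$ by $\cosh\Lambda=1+K$. There are $h_1,h_2,\ldots\ge0$ with $\sum_n nh_n\le2KB$ such that $\Psi(\zeta)=\sum_nh_n(1-\zeta^n)$ satisfies*
$$\operatorname{Re}\Psi-\frac{(\operatorname{Im}\Psi)^2}{\pi^2}\ \ge\ \Lambda^2|g|^2-\frac{\pi^2}4\tag{3}$$
*on the unit circle.*

**Proof:** Since $\operatorname{Re}g\ge0$, we can write $1+Kg=\cosh\theta$, where $\theta=a+\mathrm ib$, $a\ge0$ and $|b|<\pi/2$. We take $\Psi=\theta^2$.

We first check that $\Psi$ has the required form. In the strip $|\operatorname{Im}\theta|<\pi/2$,
$$\theta^2=2\int_0^\infty\ln\Big(1+\frac{\cosh\theta-1}{1+\cosh\tau}\Big)\,d\tau .$$
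Indeed, both sides vanish at $\theta=0$, and their derivatives agree because
$$\int_0^\infty\frac{\sinh\theta\;d\tau}{\cosh\tau+\cosh\theta}=\Big[\ln\cosh\frac{\tau+\theta}2-\ln\cosh\frac{\tau-\theta}2\Big]_0^\infty=\theta .$$
With $c=K(1-\frac1{2B})/(1+\cosh\tau)$, the integrand in the formula for $\theta^2$ is
$$\ln\big(1+c(1-P_B)\big)=\sum_{m\ge1}\frac1m\Big(\frac c{1+c}\Big)^m(1-P_B^m).$$
The coefficients of $P_B^m$ form a probability distribution on the positive integers with mean $mB$. Hence $\Psi=\sum_nh_n(1-\zeta^n)$ with $h_n\ge0$. Since $\int_0^\infty d\tau/(1+\cosh\tau)=1$,
$$\sum_nnh_n=2B\int_0^\infty c\,d\tau\le2KB.$$

We now prove (3). We have
$$\cosh a\cos b=1+K|g|^2,\qquad \cosh a-\cos b=|\cosh\theta-1|\le K .$$
The second relation gives $a\le\Lambda$, and the first gives $(\cosh a-1)\cos b\ge K|g|^2$. If $a=0$, then $g=0$ and $\theta=0$, so (3) holds. Otherwise, since $x^2/(\cosh x-1)$ decreases for $x>0$, we get $a^2\cos b\ge\Lambda^2|g|^2$.

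The product formula for the cosine gives $\cos b\le1-4b^2/\pi^2$. So the left side of (3) is
$$a^2\Big(1-\frac{4b^2}{\pi^2}\Big)-b^2\ \ge\ a^2\cos b-\frac{\pi^2}4\ \ge\ \Lambda^2|g|^2-\frac{\pi^2}4 .\qquad\square$$

THEOREM 3. *Choose $k\ge1$ and a $B$-separable sequence. In any $k$ consecutive trials, the windowed maximum margin algorithm makes $O(B^{3/2}e^{\pi B/2})$ mistakes. The implied constant is absolute.*

**Proof:** Let $M$ be the number of mistakes. We may assume that $M\ge6U^5$. Number the mistakes $1,\dots,M$, and let $w,\xi,z$ be the corresponding cyclic sequences. Let $\mu$ be the spectral measure of $w$. Its mass is at most $B$.

Fix $n\ge1$. Inequalities (1) and (2) apply to the pair $(i,i+n)$ unless $i+n>M$, which happens for at most $n$ values of $i$. For those values, (1) fails by at most $4U^2+4U^3\le8U^3$, and (2) fails by at most $3U$. Averaging over $i$, and using the fact that $S$ preserves inner products, we get
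$$|S^nw-w|^2\le\langle\xi,(S^n-S^{-n})w\rangle+8U^3n/M,\tag{4}$$
$$\langle z,S^nw-w\rangle\ge1-3Un/M.\tag{5}$$

Average (5) using the coefficients of $P_B$. Since $|z|\le1$, this gives $|P_B(S)w-w|\ge1-3U^3/M\ge1-1/(2B)$. Hence
$$\Big(\int|g|^2d\mu\Big)^{1/2}\ge\Big(1-\frac1{2B}\Big)^2\ge\frac1{1+3/B}.\tag{6}$$

Next apply Lemma 2 with $K=M/(8U^3)$. Multiply (4) by $h_n/2$ and sum over $n$. We have $|\zeta^n-1|^2=2\operatorname{Re}(1-\zeta^n)$ and $\sum_nh_n(\zeta^n-\zeta^{-n})=-2\mathrm i\operatorname{Im}\Psi$. Since $|\xi|\le B$, the result is
$$\int\operatorname{Re}\Psi\,d\mu\ \le\ B\Big(\int(\operatorname{Im}\Psi)^2d\mu\Big)^{1/2}+B\ \le\ \frac{\pi^2B^2}4+\frac1{\pi^2}\int(\operatorname{Im}\Psi)^2d\mu+B .$$
By (3),
$$\Lambda^2\int|g|^2d\mu\le\frac{\pi^2B^2}4+B+\frac{\pi^2B}4\le\Big(\frac{\pi B}2+2\Big)^2 .$$
Together with (6), this gives $\Lambda\le(\pi B/2+2)(1+3/B)\le\pi B/2+13$. The theorem follows, since $M=8U^3K\le4U^3e^{\Lambda}$. □

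The same proof covers any rule for discarding examples, provided that each is kept for at least $k$ trials and none returns after being discarded.

### 2.4. A lower bound with the same exponent

We will make the hypothesis at each mistake depend on just two support vectors, the oldest and the newest example in the window. To keep the other examples from interfering, we use a classical representation of a linear order by inner products (see [7, 12]).

LEMMA 4. *For each integer $N\ge2$, there are unit vectors $a_1,\dots,a_N,b_1,\dots,b_N$ and a number $0<\Gamma\le\frac2\pi(\ln N+2)$ such that $a_i\cdot b_{i'}=\operatorname{sign}(i-i')/\Gamma$ for all $i,i'$, where $\operatorname{sign}(0)=0$.*

**Proof:** For odd $j$ with $0<j<N$, let $\omega_j=\pi j/N$ and $\lambda_j=\frac2N\cot\frac{\pi j}{2N}\le\frac4{\pi j}$. The discrete sine expansion of the constant sequence gives $\operatorname{sign}(n)=\sum_j\lambda_j\sin\omega_jn$ for integers $|n|<N$. Let $\Gamma=\sum_j\lambda_j\le\frac4\pi(1+\frac12\ln N)$. Take the $j$th pairs of coordinates of $a_i$ and $b_i$ to be $\sqrt{\lambda_j/\Gamma}\,(\sin\omega_ji,-\cos\omega_ji)$ and $\sqrt{\lambda_j/\Gamma}\,(\cos\omega_ji,\sin\omega_ji)$, respectively. □

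THEOREM 5. *Choose a sufficiently large $B$ and any $k\ge2$. There is a periodic $B$-separable sequence on which the long-run fraction of mistakes of the windowed maximum margin algorithm is at least*
$$\min\Big\{\frac16,\ \frac1k\exp\Big(\frac{\pi B}2-O(\sqrt B\log B)\Big)\Big\}.$$

**Proof:** Let $N,D\ge2$ be integers, to be chosen later. Set
$$L=\tfrac2\pi(\ln N+2)(D+2+2\ln D),\qquad A=L-D,\qquad c_m=\sqrt{\frac D{m(m+1)}} .$$
Note that $L\ge1.7D$.

*The hypotheses.* Consider the strings $\sigma\in\{1,\dots,N\}^{D-1}$ in lexicographic order. For each string $\rho$ of length at most $D-2$, take a copy $a^\rho_i,b^\rho_i$ of the vectors of Lemma 4, placing different copies in orthogonal subspaces. Take further orthonormal vectors $e_0$ and $e_\sigma$, orthogonal to all of the copies. Writing $\sigma_{<m}$ for the first $m-1$ symbols of $\sigma$, define
$$v_\sigma=\sqrt A\,e_0+e_\sigma+\sum_{m=1}^{D-1}c_m\,b^{\sigma_{<m}}_{\sigma_m},\qquad \eta_\sigma=\frac\Gamma L\sum_{m=1}^{D-1}(m+2)c_m\,a^{\sigma_{<m}}_{\sigma_m}.$$
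Since $1+\sum_{l=m}^{D-1}c_l^2=D/m$, we have $\|v_\sigma\|^2=L$. Since $(m+2)^2c_m^2\le D(1+4/m)$,
$$\|\eta_\sigma\|^2\le(\Gamma/L)^2\,D(D+4+4\ln D)\le1 .$$
Also $\eta_\sigma\cdot v_\sigma=0$.

Suppose that $\sigma$ and $\tau$ first differ in position $m$. Then
$$\|v_\sigma-v_\tau\|^2\le4c_m^2+\frac{2D}{m+1}=2(m+2)c_m^2 .$$
In $v_\sigma\cdot\eta_\tau$, the positions before $m$ contribute nothing because $a_i\cdot b_i=0$. The positions after $m$ contribute nothing because they use different copies. Therefore
$$\frac{v_\sigma\cdot v_\tau}L\ge1-\frac{(m+2)c_m^2}L,\qquad v_\sigma\cdot\eta_\tau=\operatorname{sign}(\tau_m-\sigma_m)\,\frac{(m+2)c_m^2}L.\tag{7}$$

*The examples.* We specify the vectors $z_t$, and the labels may be arbitrary. Let
$$\mathrm{old}_\tau=\frac{v_\tau}L+\eta_\tau,\quad \mathrm{new}_\tau=\frac{v_\tau}L-\eta_\tau,\quad \mathrm{fill}=\frac{e_0}{\sqrt A},\quad \mathrm{trap}_\tau=\mathrm{fill}-\Big(1+\frac1A\Big)e_\tau .$$
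By (7), $v_\sigma\cdot\mathrm{old}_\tau\ge1$ for $\tau\ge\sigma$, and $v_\sigma\cdot\mathrm{new}_\tau\ge1$ for $\tau\le\sigma$. Both hold with equality when $\tau=\sigma$. Further, $v_\sigma\cdot\mathrm{fill}=1$, and $v_\sigma\cdot\mathrm{trap}_\tau=1$ for $\tau\ne\sigma$, while $v_\sigma\cdot\mathrm{trap}_\sigma<0$.

Let $M=\min\{N^{D-1},\lfloor k/2\rfloor\}$, and identify the first $M$ strings with $1,\dots,M$. The sequence has period $2k$. For $1\le i\le M$, put $\mathrm{old}_i$ in position $2i$, $\mathrm{new}_i$ in position $k+2i-1$, and $\mathrm{trap}_i$ in position $k+2i$. Put $\mathrm{fill}$ in all other positions.

When $\mathrm{trap}_i$ arrives, the window covers positions $2i,\dots,k+2i-1$. Apart from copies of $\mathrm{fill}$, it holds $\mathrm{old}_l$ for $l\ge i$, $\mathrm{new}_l$ for $l\le i$, and $\mathrm{trap}_l$ for $l<i$. The vector $v_i$ satisfies all of these constraints. Moreover, $v_i=\frac L2(\mathrm{old}_i+\mathrm{new}_i)$, and both of these examples are tight. By the KKT conditions, $v_i$ is the algorithm's hypothesis, and so it errs. This gives $M$ mistakes in each period.

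*The margin.* Every example has squared length at most $1+O(1/A)$, and inner product at least 1 with $u=(L/\sqrt A)e_0$. Thus
$$R^2\|u\|^2\le(1+O(1/A))\,L^2/A=L+O(D).$$
Take $D=\lceil\sqrt B\rceil$ and $N=\lfloor\exp(\frac\pi2\sqrt B-10\ln B)\rfloor$. For large $B$ we get $L\le B-\sqrt B\ln B$, so the sequence is $B$-separable after rescaling. Finally, $(D-1)\ln N\ge\pi B/2-O(\sqrt B\log B)$, and $\lfloor k/2\rfloor/(2k)\ge1/6$. □

## 3. Other window algorithms

### 3.1. A lower bound for every unordered algorithm

We will construct a sequence in which reversing the window has the same effect on inner products as negating the next label. An algorithm that cannot tell the two ends of its window apart can then only guess.

LEMMA 6. *Choose $k\ge1$, and let $K=k+1$. There is a $(2\ln k+5)^2$-separable sequence of unit vectors $z_1,z_2,\dots$ whose inner products have the form $z_s\cdot z_t=G(|s-t|)$, where*
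$$G(n)=-G(K-n)\qquad\text{for }1\le n\le k.\tag{8}$$

**Proof:** Let $m=\lfloor K/2\rfloor$, $h=\sum_{n=1}^m1/n$, and
$$Q(\zeta)=\frac2m+\sum_{n=1}^m\frac{1-\zeta^n}{n^2}.$$
Then $\operatorname{Re}Q>0$ on the closed unit disc. For $|\omega|\le\pi$,
$$\operatorname{Re}Q(e^{\mathrm i\omega})\ge\sum_{n=1}^\infty\frac{1-\cos n\omega}{n^2}=\frac{\pi|\omega|}2-\frac{\omega^2}4\ge\frac{\pi|\omega|}4.\tag{9}$$

Let $\chi(\omega)=K\omega-2\arg Q(e^{\mathrm i\omega})$, taking the argument in $(-\pi/2,\pi/2)$. Each of the $m$ roots $\beta$ of $Q$ has $|\beta|>1$, and so contributes $\operatorname{Re}\,(1-\beta e^{-\mathrm i\omega})^{-1}<1/2$ to the derivative of the argument. Hence $\chi'\ge K-m\ge K/2$. Also $\chi(0)=0$ and $\chi(\pm\pi)=\pm K\pi$.

It follows that, for each of the $K$ integers $j\in(-K/2,K/2]$, there is exactly one $\omega_j\in(-\pi,\pi]$ with $\chi(\omega_j)=2\pi j$. We have $\omega_0=0$. For $j\ne0$, we have $K|\omega_j|\ge2\pi|j|-\pi\ge\pi|j|$. Put
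$$\zeta_j=e^{\mathrm i\omega_j},\qquad \mu_j=\frac1{\chi'(\omega_j)\operatorname{Re}Q(\zeta_j)},\qquad Z=\sum_j\mu_j .$$
Let the $j$th pair of coordinates of $z_t\in\mathbf R^{2K}$ be $\sqrt{\mu_j/Z}\,(\cos\omega_jt,\sin\omega_jt)$. These are unit vectors, and $G(n)=Z^{-1}\sum_j\mu_j\cos\omega_jn$.

To prove (8), consider the polynomial $T(\zeta)=Q(\zeta)-\zeta^KQ(1/\zeta)$, which has degree $K$. On the circle, $T=Q\cdot(1-e^{\mathrm i\chi})$. So the roots of $T$ are the $\zeta_j$, and differentiating gives $\zeta_jT'(\zeta_j)=-\chi'(\omega_j)Q(\zeta_j)$. At each root, $\zeta_j^{-K}=\overline{Q(\zeta_j)}/Q(\zeta_j)$, so $1+\zeta_j^{-K}=2\operatorname{Re}Q(\zeta_j)/Q(\zeta_j)$. Therefore
$$\sum_j\mu_j(\zeta_j^n+\zeta_j^{n-K})=-2\sum_j\frac{\zeta_j^{n-1}}{T'(\zeta_j)} .$$
By Lagrange interpolation, the last sum vanishes for $0\le n-1\le K-2$. Taking real parts gives (8).

It remains to bound the margin. One coordinate of $z_t$ is always $\sqrt{\mu_0/Z}$, so the sequence is $(Z/\mu_0)$-separable. By (9), $\mu_j\le8/(\pi^2|j|)\le1/|j|$ for $j\ne0$. Since $Q(1)=2/m$ and $Q'(1)=-h$, we have $\chi'(0)=K+mh$. As $K\le3m$, this gives $1/\mu_0\le6+2h$. Hence
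$$Z/\mu_0\le1+2h(6+2h)\le(2h+3)^2\le(2\ln k+5)^2 .\qquad\square$$

THEOREM 7. *Choose $B$ and $k$ with $1\le k\le e^{(\sqrt B-5)/2}$. Every unordered window algorithm has mistake rate at least $1/2$, even if it is randomized and its hypotheses are not linear.*

**Proof:** Take the vectors $z_s$ of Lemma 6. Draw a uniformly random orthogonal map $V$ and independent uniform labels $y_s$, and present the instances $x_s=y_sVz_s$. The resulting sequence is always $B$-separable.

Fix $t>k$. By (8), the assignment
$$z_t\mapsto-z_t,\qquad z_{t-n}\mapsto z_{t-(K-n)}\quad(1\le n\le k)$$
preserves inner products, so it extends to an orthogonal map $F$.

Now replace $V$ by $VF$, reverse the order of the labels $y_{t-k},\dots,y_{t-1}$, and negate $y_t$. This preserves the joint distribution of the map and the labels. It reverses the window, leaves $x_t$ unchanged, and changes the correct label. So the algorithm errs on trial $t$ with probability at least $1/2$.

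Summing over $t$, we find that for each $T$, some sequence of length $T$ forces at least $(T-k)/2$ expected mistakes. □

### 3.2. An upper bound for the averaged soft margin algorithm

A soft-margin hypothesis with a small penalty changes slowly, while one with a large penalty fits nearly all of the window. We will show that, if their average errs often, then both the hypotheses and the moving averages of the misclassified examples must differ noticeably from one scale to the next. The last two parts of the following lemma limit the number of scales on which this can happen.

LEMMA 8. *On any $B$-separable sequence, the following hold for all $t$ and $0\le j\le J$.*

*(a)* $\|w_t^j\|\le U$ *and* $H_t(w_t^j)\le B/(2C_j)$.

*(b)* $\|w_{t+1}^j-w_t^j\|\le2C_j$.

*(c)* $\sum_{l<J}\|w_t^l-w_t^{l+1}\|^2\le B$.

*In addition,*

*(d)* $\sum_{l<J}|P_{r^l}(\zeta)-P_{r^{l+1}}(\zeta)|^2\le1$ *whenever* $|\zeta|=1$.

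**Proof:** Part (a) follows by comparing the objective at $w_t^j$ with its value at $u$.

Part (b) is the usual stability argument [1]. The objectives on trials $t$ and $t+1$ are 1-strongly convex, and their difference is $2C_j$-Lipschitz. So the distance $d$ between their minimizers satisfies $d^2\le2C_jd$.

For (c), $C_l\ge C_{l+1}$ implies $H_t(w_t^l)\le H_t(w_t^{l+1})$. The vector $w_t^{l+1}$ is the shortest element of the convex set $\{w:H_t(w)\le H_t(w_t^{l+1})\}$, which contains $w_t^l$. Hence $w_t^l\cdot w_t^{l+1}\ge\|w_t^{l+1}\|^2$. (This is ROMMA's "old constraint", with the penalty playing the role of time.) It follows that $\|w_t^l-w_t^{l+1}\|^2\le\|w_t^l\|^2-\|w_t^{l+1}\|^2$, and the sum telescopes.

For (d), let $\delta=1-\zeta$, so that $\operatorname{Re}\delta\ge0$. For $0\le a\le b$,
$$(b-a)^2|\delta|^2\le|1+b\delta|^2-|1+a\delta|^2 .$$
Dividing by $|1+a\delta|^2|1+b\delta|^2$ gives $|P_{a+1}-P_{b+1}|^2\le|P_{a+1}|^2-|P_{b+1}|^2$. Again the sum telescopes. □

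THEOREM 9. *Choose $k\ge1$ and a $B$-separable sequence. In any $k$ consecutive trials, the fraction of mistakes made by the averaged soft margin algorithm is at most $134\,B\,k^{-1/(2\sqrt B+2)}$.*

**Proof:** Suppose that there are $M\ge1$ mistakes. Number them $1,\dots,M$, and let $z,w^0,\dots,w^J$ be the corresponding cyclic sequences. Since these trials are mistakes,
$$\sum_{j<J}\langle w^j,z\rangle\le0.\tag{10}$$
Let $z^j=P_{r^j}(S^{-1})z$. Thus $z^j_i$ is a weighted average of the vectors $z_{i-n}$, with mean lag $r^j$.

We first show that $w^j$ fits $z^{j+1}$ for $j<J$. If $n<i$, then $z_{i-n}$ is in the window at the $i$th mistake. By Lemma 8(a), the total hinge loss of $w_i^j$ on these examples is at most $B/(2C_j)=r^{j+1}/8$. Each has weight at most $1/r^{j+1}$ in the average. For each $n$, there are at most $n$ remaining values of $i$, and for these $w_i^j\cdot z_{i-n}\ge-U\ge1-2U$. Since $r^{j+1}\le r^J=k/r$,
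$$\langle w^j,z^{j+1}\rangle\ge\frac78-\frac{2Uk}{rM}.\tag{11}$$

Next we show that $w^j$ can hardly distinguish $z$ from $z^l$ when $l\le j$. By Lemma 8(b), the path $w_1^j,\dots,w_M^j$ has length at most $2C_jk$. Closing it into a cycle at most doubles the length. Hence
$$|\langle w^j,S^{-n}z-z\rangle|=|\langle S^nw^j-w^j,z\rangle|\le4C_jkn/M .$$
Averaging over $n$ gives
$$|\langle w^j,z^l-z\rangle|\le\frac{16Bk}{rM}\qquad(0\le l\le j\le J).\tag{12}$$

Now, for $j<J$, write
$$\langle w^j,z\rangle=\langle w^j,z^{j+1}\rangle+\langle w^j,z-z^j\rangle+\langle w^{j+1},z^j-z^{j+1}\rangle+\langle w^j-w^{j+1},z^j-z^{j+1}\rangle .$$
Apply (11) to the first term. Apply (12) once to the second term and twice to the third. Since $U\le B$, we get
$$\langle w^j,z\rangle\ge\frac78-\frac{50Bk}{rM}-|w^j-w^{j+1}|\,|z^j-z^{j+1}| .$$

Lemma 8(c) gives $\sum_{j<J}|w^j-w^{j+1}|^2\le B$. Lemma 8(d), integrated against the spectral measure of $z$, gives $\sum_{j<J}|z^j-z^{j+1}|^2\le1$. Averaging over $j<J$, and using (10) and the Cauchy–Schwarz inequality, we obtain
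$$0\ \ge\ \frac78-\frac{50Bk}{rM}-\frac UJ\ \ge\ \frac38-\frac{50Bk}{rM}.$$
So $M/k\le134B/r$. Since $J+1\le2\sqrt B+2$, this proves the theorem. □

### 3.3. Using the order

For comparison, we combine the mistake bound of [13] with the idea of averaging over restarts from [15].

PROPOSITION 10. *The majority vote of the maximum-margin hypotheses for the last $1,2,\dots,k$ examples has mistake rate at most $2B/k$. If $k+1\le B$, then every window algorithm has mistake rate at least $1/2$.*

**Proof:** By Corollary 4 of [13], the algorithm that starts on trial $s$ and never discards an example makes at most $B$ mistakes. On a trial $t>k$, the voters are the copies of this algorithm started on trials $t-k,\dots,t-1$. The vote can be wrong only if at least $k/2$ of them err. So it makes at most $k+2BT/k$ mistakes in $T$ trials.

For the second claim, give independent random labels to $k+1$ orthonormal instances, and cycle through them. The next label is always independent of the window. □

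The same count shows that the sequence in Theorem 5 has to depend on $k$. If the window length is drawn uniformly from $\{1,\dots,k\}$ after the sequence is fixed, the expected long-run fraction of mistakes of the maximum-margin algorithm is at most $B/k$.

COROLLARY 11. *The shortest windows that give a mistake rate of at most $1/10$ are as stated in Table I.*

**Proof:** The first row follows from Theorems 3 and 5, with Theorem 7 excluding $k=1$. The second follows from Theorem 7, and from Theorem 9 with $k=\lceil(1340B)^{2\sqrt B+2}\rceil$. The third follows from Proposition 10. □

## 4. Related work

Klinkenberg and Joachims [11] train support vector machines on windows to handle concept drift. Cauwenberghs and Poggio [2] show how to update the exact solution when an example is added or removed. We know of no published worst-case mistake bound for the windowed maximum margin algorithm.

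The worst-case guarantees that we know of for margin classifiers that discard data let the learner carry a state of its own choosing. ROMMA [13] carries a halfspace, and Ho-Nguyen et al. [8] use dual certificates to obtain translation-invariant bounds. The continual learner of Evron et al. [6] projects its previous weight vector onto each new set of constraints. Budget perceptrons [3, 4] store selected examples on which they erred. A window algorithm has no such choice.

The closest work is that of Schneider and Vodrahalli [15] on prediction with expert advice under bounded recall, which follows work of Zapechelnyuk [17]. They show that mean-based algorithms run on a window, and all stationary unordered algorithms, have constant regret per round however long the window is. Their hard sequences have no perfect expert. Theorems 3 and 9 show that, for separable data, the mistake rate does tend to zero as the window grows. Theorems 5 and 7 show how long the window must be before this happens.

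Several of our tools come from elsewhere. The logarithm in Lemma 4 goes back to the study of triangular truncation [12], and its interpretation as a margin is in [7]. Lemma 6 uses the standard construction of positive quadrature rules on the circle [9]. Lemma 8(d) is a simple square function inequality of the kind known for ergodic averages [10]. Drucker [5] used the fact that the averages of a bounded sequence must nearly agree on most pairs of adjacent scales to predict adversarial sequences.

## 5. Conclusion

Replacing old examples by one linear constraint preserves the mistake bound $B$ of the maximum-margin algorithm. Letting them expire can cost $e^{(\pi/2+o(1))B}$ mistakes per window length. Averaging soft-margin hypotheses reduces the window required to $\exp(B^{1/2+o(1)})$, and the exponent $1/2$ is the best possible for algorithms that ignore the order.

A factor of $\log B$ remains between the exponents in the second row of Table I, and we do not know whether it can be removed. We have also not determined how fast the best unordered mistake rate decays once the window is long enough. Finally, our lower bounds use spaces of high dimension, and it would be of interest to find the corresponding bounds when the dimension is fixed.
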